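# Convex but Not Always Scalable: Lower Bounds for Label Generation in Weakly Labeled SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations the cutting plane algorithm of WellSVM (Li et al., 2013) can need. The known bound is polynomial in the sample size $N$ and linear in $1/\lambda$, where $\lambda$ is the smallest eigenvalue of the kernel matrix. We prove that the exponent of $1/\lambda$ is optimal: for every $\gamma>0$, some data sets of size $O(\log^2(1/\lambda))$ need $\lambda^{-(1-\gamma)}$ iterations to reach additive accuracy one. We also construct data sets on which the objective stays 30% above the optimum for $2^{\Omega(N^{1/4})}$ iterations. Both results are for the hinge loss with exactly solved subproblems. They cover (i) semi-supervised learning started from a supervised SVM, and (ii) clustering started from a specified labeling. They hold under every tie-breaking rule, both for the published sorting step and for the most violated label. For (iii) multi-instance learning from a specified start, the second result holds with a smaller constant gap.

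## 1. Introduction

Complete labels are costly, so a learner often has to infer labels and a classifier together. This happens in semi-supervised learning, in multi-instance learning and in clustering. For SVMs, each of these tasks is a mixed-integer program (MIP).

Li et al. (2013) proposed WellSVM, a convex relaxation of this MIP with one constraint for each feasible label vector. They solve it by *label generation*, which repeatedly solves a restricted problem and adds a violated label vector. Their case for scalability rests on an iteration bound that is polynomial in $N$. However, the bound also contains the factor $1/\lambda$. It gives nothing for a linear kernel with more examples than features, as in their largest experiments. Since they observed fewer than 25 iterations on representative small data sets, one might expect this factor to be an artifact of the proof.

In this paper, we show that it is not.

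- *The dependence on $\lambda$ is optimal.* No bound of the form $\mathrm{poly}(N,1/\epsilon)\,\lambda^{-a}$ holds with $a<1$, where $\epsilon$ is the accuracy.
- *Low accuracy does not help.* It can take $2^{\Omega(N^{1/4})}$ iterations to come within a factor 1.3 of the optimum.
- *A better search does not help.* In our clustering and semi-supervised examples, sorting always finds the most violated label. A less violated label would remove the stated gap in one step.

The examples lie very close to a line. Small additional coordinates make the restricted problem act as a program, which inspects the working set and steers the algorithm to the next word of an error-correcting code.

Section 2 reviews the algorithm and earlier bounds. Section 3 states the results and gives the constructions. Section 4 applies them to the three learning tasks, and Section 5 concludes.

Throughout, $'$ denotes transposition, $\odot$ is the element-wise product, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write pd and psd for positive definite and positive semidefinite.

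## 2. Label Generation for Weak-Label Learning

We use the hinge-loss SVM without offset, with all regularization parameters equal to 1. For a kernel matrix $K$, let
$$G(\alpha,y)=\mathbf 1'\alpha-\tfrac12(\alpha\odot y)'K(\alpha\odot y),\qquad \alpha\in[0,1]^N .$$
In balanced clustering, $y$ ranges over $\mathcal B=\{y\in\{\pm1\}^N:\mathbf 1'y=0\}$. In semi-supervised learning with one labeled example per class, the unlabeled examples obey the same constraint. The values of WellSVM and of the MIP are
$$p^*=\max_\alpha\min_{y\in\mathcal B}G(\alpha,y)\ \le\ p_{\rm MIP}=\min_{y\in\mathcal B}\max_\alpha G(\alpha,y).$$

The algorithm starts from a working set $\mathcal C=\{y^0\}$. Iteration $t$ finds an $\alpha$ attaining
$$p^{(t)}=\max_\alpha\min_{y\in\mathcal C}G(\alpha,y),$$
and then adds a label vector by one of two rules.

- *Sorting rule* (the published one). Take $\bar y\in\mathcal C$ minimizing $G(\alpha,\cdot)$, and compute $r=(K\odot\alpha\alpha')\bar y$. Assign $+1$ to the half of the unlabeled examples with the largest $r_i$.
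- *Exact rule.* Take a minimizer of $G(\alpha,\cdot)$ over $\mathcal B$.

The algorithm stops if the violation $p^{(t)}-G(\alpha,y)$ of the new vector is below $\epsilon$, or if the objective has decreased too little.

### 2.1 State-of-the-Art Bounds

For $|K_{ij}|\le1$ and $\epsilon\le 1$, Theorem 2 and Proposition 2 of Li et al. (2013) bound the number of iterations by
$$O\big(N^4/(\lambda\epsilon^2)\big).\tag{1}$$

The algorithm is a case of the method of Kelley (1960), for which an exponential example is classical (Nesterov, 2004, Section 3.3). That example is not an SVM. Its restricted problems have many optimal solutions, and the slow run picks unfavorable ones. In machine learning, Warmuth et al. (2007) proved an $\Omega(N)$ bound for LPBoost, and Saha et al. (2009) proved an $\Omega(1/\epsilon)$ bound for bundle methods. Neither is superpolynomial in the size of the example. Our bounds are superpolynomial, and they hold on an open set of pd kernel matrices, where every restricted problem has a unique solution.

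Two of our tools are borrowed. Making an optimization method count goes back to Klee and Minty (1972). Circuits were encoded in linear programs by Dobkin et al. (1979), and in quadratic programs with geometrically decreasing weights by Fearnley et al. (2024). What we add is a way for such a program to query the working set.

## 3. Lower Bounds for WellSVM

**Theorem 1.** *There is $c>0$ such that, for infinitely many $N$, there are a pd kernel matrix with $|K_{ij}|\le1$ and an initial label vector with the following property. In balanced clustering, under either rule and any tie-breaking, every iteration $t\le2^{cN^{1/4}}$ has*
$$p^{(t)}\ge1.3\,p_{\rm MIP}.$$
*The entries of $K$ are rationals with $O(N)$ bits. The same holds in semi-supervised learning with two labeled examples, when $y^0$ is predicted by the SVM trained on them.*

**Theorem 2.** *Fix $\gamma\in(0,1)$. For every sufficiently small $\lambda>0$, each of the two settings of Theorem 1 has an instance with $N=O_\gamma(\log^2(1/\lambda))$, $|K_{ij}|\le1$ and $K\succeq\lambda I$ with the following property. Under either rule and any tie-breaking, every iteration $t\le\lambda^{-(1-\gamma)}$ has*
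$$p^{(t)}\ge p_{\rm MIP}+1.$$

In terms of the sample size, Theorem 2 gives $2^{\Omega(\sqrt N)}$ iterations. In both theorems the generated label is a most violated one, so its violation is at least $p^{(t)}-p^*\ge1$. Hence the first stopping test does not fire when $\epsilon\le1$. If the second test fires, the algorithm ends with the stated gap.

### 3.1 Data Close to a Line

Both constructions place four groups of points at positions $x_i\in\mathbb R$, with parameters $0<d<g\le1/2$. There are $m$ near points, $m$ far points, and equally many controls and registers. Each set $S$ of $m$ registers defines a balanced label vector $y^S$.

| Group | $x_i$ | $y^0$ | $y^S$ | $y^\dagger$ |
|---|---|---|---|---|
| control | 1, or slightly less | $+$ | $+$ | $+$ |
| near | $-d$ | $-$ | $-$ | $+$ |
| far | $-g$ | $+$ | $-$ | $-$ |
| register | $-1$ | $-$ | $+$ exactly on $S$ | $-$ |

The vector $y^\dagger$ is the median split, which the algorithm will keep missing.

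Let $N\ge100$ and $1\le W\le N$. Let $\Psi(\alpha)=\frac12\alpha'Q\alpha$, where $Q$ is psd and $\|Q\|\le N^{-6}$. The kernel $K_0=xx'/W+Q\odot y^0y^{0\prime}$ has objective
$$G_0(\alpha,y)=\mathbf 1'\alpha-\frac{f(\alpha,y)^2}{2W}-\Psi(\alpha\odot y\odot y^0),\qquad f(\alpha,y)=\sum_i\alpha_iy_ix_i .$$
Completing the square gives
$$G_0(\alpha,y)=\frac W2-\frac{(f(\alpha,y)-W)^2}{2W}+\sum_i(1-y_ix_i)\alpha_i-\Psi(\alpha\odot y\odot y^0).\tag{2}$$
We write $f_0=f(\alpha,y^0)$ and $f_S=f(\alpha,y^S)$. Then
$$f_S-f_0=2g\sum_{i\text{ far}}\alpha_i-2\sum_{i\in S}\alpha_i .\tag{3}$$
Put $P=W/2+m(2+g-d)$. By Equation (2),
$$\max_\alpha G_0(\alpha,y^\dagger)\le P-2m(g-d)+\sum_{i\text{ control}}(1-x_i).\tag{4}$$

We will specify $\Psi$ as a weighted sum of squares of affine functions. To make it a quadratic form, every constant term is multiplied by $\alpha_*$, the variable of one fixed near point.

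### 3.2 Forcing the Generated Labels

Say that $\alpha$ *points to* $S$ if $\alpha_i+N^{-2}\le\alpha_k|x_k|$ for all $i\in S$ and all non-control points $k\notin S$.

For a sequence $S_1,\dots,S_T$, define
$$\mathcal C_t=\{y^0,y^{S_1},\dots,y^{S_{t-1}}\},\qquad V_t(\alpha)=\min_{y\in\mathcal C_t}G_0(\alpha,y),\qquad p_t=\max_\alpha V_t(\alpha).$$
The sequence is *$\Delta$-forced* if, for each $t$, every $\alpha$ with $V_t(\alpha)\ge p_t-\Delta$ points to $S_t$ and has $f(\alpha,y)\ge1$ for all $y\in\mathcal C_t$.

**Proposition 1.** *Suppose that the sequence is $\Delta$-forced with $\Delta\le N^{-6}$, and that $K$ is psd with $\|K-K_0\|\le\Delta/(2N)$. Start the clustering algorithm on $K$ from $y^0$. At each iteration $t\le T$, both rules generate $\pm y^{S_t}$, and $|p^{(t)}-p_t|\le\Delta$.*

**Proof.** We use induction on $t$. Everywhere, $|G-G_0|\le\Delta/2$ and $G_0(\alpha,-y)=G_0(\alpha,y)$. This gives the bound on $p^{(t)}$. It also shows that the computed $\alpha$ has $V_t(\alpha)\ge p_t-\Delta$, so $\alpha$ points to $S_t$. Thus the largest $N/2$ scores $\alpha_ix_i$ belong to the controls and $S_t$, and they exceed all other scores by at least $N^{-2}$.

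For the sorting rule, $r_i$ differs from $\alpha_ix_if(\alpha,\bar y)/W$ by at most $N^{-5}$. Moreover, $|f(\alpha,\bar y)|/W\ge1/N$. Sorting therefore returns $\pm y^{S_t}$, whichever $\bar y$ is used.

For the exact rule, every balanced $y\ne\pm y^{S_t}$ has $|f(\alpha,y)|\le f_{S_t}-2N^{-2}$, and $f_{S_t}\ge1$. So the term $f^2/(2W)$ favors $\pm y^{S_t}$ by at least $N^{-3}$. The rest of $G$ varies with $y$ by less than $N^{-4}$. ∎

### 3.3 Binary Search in the Restricted Problem

We now build the sequence for Theorem 1. Fix $n$, and put
$$\delta=\frac1{100n},\qquad H=\frac{4n}{\delta^2},\qquad\omega=\frac\delta{16}.$$
On $\mathbb R^H$, let $\langle a,b\rangle=a'b/H$. Given $h_1,\dots,h_n\in\{\pm1\}^H$ and $\sigma\in\{0,1\}^n$, let $c_\sigma$ be the element-wise product of the $h_j$ with $\sigma_j=0$. Choose the $h_j$ so that
$$|\langle c_\sigma,c_\tau\rangle|\le\delta\qquad(\sigma\ne\tau).$$
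By Hoeffding's inequality, a random choice fails with probability at most $2^{n+1}e^{-H\delta^2/2}<1$.

Consider the following linear system in $\phi_0,\dots,\phi_n\in[-1,1]^H$ and $u\in[0,1]^n$, where $j$ ranges over $[n]$:
$$
\begin{gathered}
\langle h_j,\phi_{j-1}\rangle\ge\delta(1+u_j),\qquad 0.8\cdot\mathbf 1\le\phi_n\le0.95\cdot\mathbf 1,\\
\|\phi_j-h_j\odot\phi_{j-1}\|_\infty\le2(1-u_j),\qquad\|\phi_j-\phi_{j-1}\|_\infty\le2u_j .
\end{gathered}\tag{5}
$$
Order $\{0,1\}^n$ lexicographically. At step $\sigma$, the working set will impose the cuts
$$\langle c_\tau,\phi_0\rangle\le\delta\qquad(\tau<\sigma).\tag{6}$$
Maximizing $J(u)=\sum_j\omega^ju_j$ then performs a binary search for the first word that has not been cut. Let $J_\sigma=J(\mathbf 1-\sigma)$.

**Proposition 2.** *Fix $\sigma\in\{0,1\}^n$.*

*(a) Equations (5) and (6) have a solution with $u=\mathbf 1-\sigma$ and $\|\phi_0-0.9c_\sigma\|_\infty\le0.03$.*

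*(b) Suppose that the variables lie in their ranges, satisfy Equations (5) and (6) up to an additive error $\nu$, and have $J(u)\ge J_\sigma-\nu$. Then $\|\phi_n-c_\sigma\odot\phi_0\|_\infty\le8\nu\omega^{-n}$.*

**Proof.** Let $\pi_j=(\sigma_1,\dots,\sigma_{j-1},0,1,\dots,1)$. These words are distinct, and $\pi_j<\sigma$ exactly when $\sigma_j=1$. Let $c^j$ be the product of the $h_i$ with $i\le j$ and $\sigma_i=0$. Then $c_{\pi_j}=c^{j-1}\odot h_j$ and $c^n=c_\sigma$.

(a) Let $\Pi=\{\sigma,\pi_1,\dots,\pi_n\}$. Define $b\in\mathbb R^\Pi$ by $b_\sigma=0.9$, $b_\tau=\delta$ for $\tau<\sigma$, and $b_\tau=2\delta$ for $\tau>\sigma$. The Gram matrix of $(c_\tau)_{\tau\in\Pi}$ is $I+E$, where $E$ has $\ell_1$ operator norm at most $0.01$. Hence $a=(I+E)^{-1}b$ satisfies $\|a\|_1\le0.93$ and $\|a-b\|_1\le0.01$.

Put $\phi_0=\sum_{\tau\in\Pi} a_\tau c_\tau$ and $\phi_j=c^j\odot\phi_0$. Then $\|\phi_0-0.9c_\sigma\|_\infty\le0.03$. The correlation $\langle c_\tau,\phi_0\rangle$ equals $b_\tau$ on $\Pi$ and is at most $\delta$ elsewhere. All the constraints follow.

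(b) Let $e_j=|u_j-(1-\sigma_j)|$ and $E_j=\|\phi_j-c^j\odot\phi_0\|_\infty$. Then $E_0=0$ and $E_j\le E_{j-1}+2e_j+\nu$.

If $\sigma_j=1$, the cut for $\pi_j$ and the first constraint in Equation (5) give $e_j\le(E_{j-1}+2\nu)/\delta$. The assumption on $J$ gives
$$\sum_{\sigma_j=0}\omega^je_j\le\sum_{\sigma_j=1}\omega^je_j+\nu .$$
Therefore $X=\sum_{j=1}^n\omega^jE_j$ satisfies
$$X\le\omega X+4\sum_{\sigma_j=1}\omega^je_j+3\nu\le\omega X+\frac{4\omega}\delta(X+4\nu)+3\nu\le\frac X2+4\nu .$$
Thus $\omega^nE_n\le X\le8\nu$. ∎

We next embed this system in the data. Write Equation (5) as $O(nH)$ scalar inequalities, and turn each into an equation with a slack in $[0,4]$. Rescale all variables affinely to $[0,1]$. Let $m=\Theta(n^4)$ be a multiple of $H$ that is at least the number of variables, and let $N=6m$.

- The controls form $m$ pairs. Each variable of the system is the $\alpha_i$ of the first point of its own pair.
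- The registers form $m$ pairs $(k,\pm)$. Pair $k$ is assigned a coordinate $b(k)\in[H]$, and all coordinates are used equally often. We add the equations $\alpha_{k,s}=(1-s\phi_0(b(k)))/2$.

Write all these equations, homogenized by $\alpha_*$, as $A\alpha=0$. The matrix $A$ has at most $N$ rows, each of $\ell_1$ norm at most 20. Set
$$\nu=\omega^nN^{-3},\qquad\zeta=\nu^5,\qquad\theta=\nu^8,\qquad\Psi(\alpha)=\tfrac\zeta2\|A\alpha\|^2,$$
$$g=(1-\delta)/2,\qquad d=1/8,\qquad W=m(2+d-g).$$
Then $\|Q\|\le N^{-6}$, and $\Psi\le200N\zeta$ on $[-1,1]^N$. The control that carries $u_j$ is placed at $1-\theta\omega^j$, and every other control is placed at 1. Finally, let
$$S_\sigma=\{(k,c_\sigma(b(k))):k\in[m]\}.$$
We index the iterations by $\sigma$.

**Proposition 3.** *Let $\eta=1200\zeta$, and fix $\sigma$.*

*(a) Some $\hat\alpha$ has $V_\sigma(\hat\alpha)\ge P+\theta J_\sigma-3m\eta^2$. It equals 1 on near and far points. It sums to 1 on each control pair and to $1+2\eta$ on each register pair.*

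*(b) If $V_\sigma(\alpha)\ge P+\theta(J_\sigma-\nu)$, then $\alpha$ points to $S_\sigma$ and $f(\alpha,y)\ge1$ on $\mathcal C_\sigma$. Also, $\alpha_i\ge0.01$ on registers, and $\alpha_i\ge0.99$ on near and far points.*

*Consequently, the $2^n$ sets $S_\sigma$ form a $\nu^{10}$-forced sequence.*

**Proof.** Equation (2) reads
$$G_0(\alpha,y^0)=P+\theta J(u)-\frac{(f_0-W)^2}{2W}-\sum_{i\text{ near or far}}(1-y_i^0x_i)(1-\alpha_i)-\Psi(\alpha).\tag{7}$$

(a) Start from the solution in Proposition 2(a). Complete each control pair to sum 1, and set the near and far variables to 1. Let each register exceed the value in its equation by $\eta$. Then $0\le f_0-W\le2m\eta$ and $\Psi\le m\eta^2$, which gives the bound for $y^0$.

For $\tau<\sigma$, Equation (3) gives
$$f_{S_\tau}-f_0=m(\langle c_\tau,\phi_0\rangle-\delta)-2m\eta\le-2m\eta,$$
and $f_{S_\tau}\ge0$. Hence $G_0(\hat\alpha,y^{S_\tau})-G_0(\hat\alpha,y^0)\ge m\eta-200N\zeta=0$.

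(b) By Equation (7), $J(u)\ge J_\sigma-\nu$, and each of the three subtracted terms is at most $\theta$. It follows that $|f_0-W|\le1$ and $\|A\alpha\|\le\sqrt2\,\nu^{3/2}$. Also, the near and far variables fall short of 1 by at most $2\theta$ in total. So all the original equations hold up to $\nu/10$.

For $\tau<\sigma$, we have
$$G_0(\alpha,y^{S_\tau})\le P+\theta J(u)-\frac{f_{S_\tau}^2-f_0^2}{2W}.$$
This forces $f_{S_\tau}-f_0\le2\theta$. Equation (3) then gives $\langle c_\tau,\phi_0\rangle\le\delta+\nu$.

By Proposition 2(b), all entries of $c_\sigma\odot\phi_0$ lie in $[0.79,0.96]$. The registers therefore lie in $[0.01,0.11]$ on $S_\sigma$, and they are at least $0.89$ elsewhere. Since $d=0.125$, the vector $\alpha$ points to $S_\sigma$. Equation (3) also gives $f_{S_\tau}\ge W-(1+\delta)m-2\ge1$.

The last claim follows from $3m\eta^2+\nu^{10}\le\theta\nu$. ∎

### 3.4 Dependence on the Smallest Eigenvalue

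Theorem 2 needs a forced sequence whose length is almost $1/\Delta$. We obtain it by traversing an $R$-ary tree, with separate registers for each level. One more level multiplies the length by $R$, while the smallest weight in $\Psi$ shrinks by a factor of only $O(R)$. The price is that the gap becomes additive.

**Proposition 4.** *Fix an integer $R\ge16$. For every $n\ge1$, there are data as in Section 3.1 with $N=\Theta_R(n^2)$, all controls at 1, and $2m(g-d)\ge24$, which have a $\Delta$-forced sequence of length at least $R^n$. Here*
$$\Delta=N^{-20}(10^6R)^{-(n-1)},$$
*and $p_t\ge P-1$ along the whole sequence.*

The proof is in Appendix A.

## 4. Three Weak-Label Learning Tasks

### 4.1 Clustering

**Proof of Theorems 1 and 2 for clustering.** Take $K=K_0+\lambda I$ with $0<\lambda\le\Delta/(6N)$. Then $|K_{ij}|\le1$, and Proposition 1 applies. Equation (4) bounds $p_{\rm MIP}$ from above, up to an error $\Delta$.

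For Theorem 1, use Proposition 3 with $\lambda=\Delta/(6N)$. Here $g-d\ge0.37$ and $P=m(3+(g-d)/2)$. For all $t\le2^n$,
$$p^{(t)}\ge3.185m-1,\qquad p_{\rm MIP}\le2.445m+1.\tag{8}$$
Since $m\ge4\cdot10^4$, the ratio exceeds 1.3. We have $N=\Theta(n^4)$, and all entries of $K$ have $O(n\log n)$ bits.

For Theorem 2, fix $R\ge16$ with $\ln R/\ln(10^6R)>1-\gamma$. In Proposition 4, take the largest $n$ with $\Delta/(6N)\ge\lambda$. Then $\ln(1/\lambda)=n\ln(10^6R)+O_R(\log n)$. For small $\lambda$, this gives $R^n\ge\lambda^{-(1-\gamma)}$ and $N=O_\gamma(\log^2(1/\lambda))$. The gap follows from $p_t\ge P-1$ and Equation (4). ∎

Note that $y^\dagger$ is violated throughout these runs. Adding it would at once bring the objective down to the bound in Equation (4), up to $\Delta$. It is passed over because another label is more violated.

### 4.2 Semi-Supervised Learning

**Proof of Theorems 1 and 2 for semi-supervised learning.** Treat the $N$ points as unlabeled. Add two labeled examples with opposite labels, and consider the kernel $K_0\oplus\frac12I_2$. This adds to $G_0$ a function of the two new variables alone, whose maximum is $3/2$.

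Suppose that $K$ is psd and within $\Delta/(2N)$ of this kernel. The two objectives differ by at most $\Delta/2$, so the unlabeled part of an optimal $\alpha$ is again $\Delta$-optimal for $V_t$. The proof of Proposition 1 thus applies, with every value shifted by $3/2$. This shift preserves both gaps.

Now choose
$$K=(K_0\oplus\tfrac12I_2)+2\lambda I+E.$$
Here $E_{i\ell}=E_{\ell i}=\lambda y_i^0y_\ell/N$ for unlabeled $i$ and labeled $\ell$, and all other entries of $E$ vanish. Since $\|E\|\le\lambda$, we have $K\succeq\lambda I$, and the perturbation has norm at most $3\lambda\le\Delta/(2N)$.

The SVM trained on the two labeled examples has positive dual variables. Its output on point $i$ is therefore a positive multiple of $y_i^0$, so it predicts $y^0$. ∎

### 4.3 Multi-Instance Learning

In this task, a *selection* of one key instance from each positive bag replaces the label vector. The objective is $\mathbf 1'\alpha-\frac12\|w\|^2$, where $w$ is the $\alpha$-weighted sum of the selected instances minus that of the negative instances. The sorting rule computes $w$ for a minimizing selection in the working set. In bag $i$, it then selects the instance $\psi$ with the largest $\alpha_iw'\psi$.

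There is no balance constraint here, so we simulate one.

**Theorem 3.** *For infinitely many $N$, there are a multi-instance problem with $N$ positive bags of at most four instances, and an initial selection, with the following properties under any tie-breaking. With the exact rule, $p^{(t)}\ge1.005\,p_{\rm MIP}$ in each of the first $2^{\Omega(N^{1/4})}$ iterations. With the sorting rule, the algorithm stops at its first iteration with the same gap.*

**Proof.** Take the data of Section 3.3, and let $X_i$ be vectors with Gram matrix $K_0$. Put $\kappa=1/40$. Partition the points into blocks $B$, each with a nominal mass $M_B$.

- Each control pair is a block with $M_B=1$. It has one *option*, which labels both points $+1$.
- Each register pair, together with one near and one far point, is a block with $M_B=3$. Each of its four options labels exactly one of its points $+1$.

Point $i\in B$ becomes a positive bag. For each option $o$ of $B$, this bag contains the instance
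$$\Big(\sqrt\kappa\,y_i^oX_i,\ \sqrt{(1-\kappa)/M_B}\;e_{B,o}\Big),$$
where the $e_{B,o}$ are orthonormal. Add one negative instance of unit norm, orthogonal to all others. It contributes the constant $1/2$, which we omit.

Let $a_B=\sum_{i\in B}\alpha_i$, and let $a_{B,o}$ be the part of this sum from bags that select $o$. A selection with induced labels $y$ has objective
$$\kappa G_0(\alpha,y)+(1-\kappa)\sum_B\Big(a_B-\frac{\sum_oa_{B,o}^2}{2M_B}\Big).\tag{9}$$
Call a selection *consistent* if the bags of each block agree. Its labels are then balanced, and the sum in Equation (9) equals
$$2m-\sum_B\frac{(a_B-M_B)^2}{2M_B}.$$
The vectors $y^0$ and $y^{S_\sigma}$ come from consistent selections, whereas $-y^{S_\sigma}$ does not. We start from $y^0$.

Suppose that the working set is $\mathcal C_\sigma$ and that $\alpha$ is optimal. Comparison with $\hat\alpha$ gives $V_\sigma(\alpha)\ge P+\theta J_\sigma-29m\eta^2$, so Proposition 3(b) applies.

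If a block is inconsistent, move all its bags to its heaviest option, whose mass is at least $0.99$. Let $D\ge0.01$ be the mass moved. The second term in Equation (9) falls by at least $(1-\kappa)\,1.98D/6>0.3D$. Since $|f|\le6m$ and $W\ge1.6m$, the first term rises by at most $8\kappa D=0.2D$. Thus the exact rule returns a consistent selection. By the proof of Proposition 1, this selection is $y^{S_\sigma}$.

Induction and the estimates behind Equation (8) give $p^{(t)}\ge2.029m$ for $t\le2^n$, and $p_{\rm MIP}\le2.012m$.

For the sorting rule, consider a bag in a four-point block at the first iteration. In $w'\psi$, the coordinate $e_{B,o}$ gives the current option an advantage of $(1-\kappa)a_B/3>0.6$. The other coordinates contribute at most $2\kappa$ in absolute value to each option. So the rule returns the initial selection, and the algorithm stops. ∎

## 5. Conclusion

The factor $1/\lambda$ in the convergence bound of WellSVM reflects the actual behavior of the algorithm, and its exponent cannot be lowered. When $\lambda$ is not bounded below, label generation can take $2^{\Omega(N^{1/4})}$ iterations to reach a fixed relative accuracy, even with the most violated labels.

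These are worst-case results, and they rely on very small perturbations of the data. Replacing $K$ by $K+(\epsilon/N)I$ changes the objective by at most $\epsilon/2$ and makes Equation (1) polynomial. Our results show that a polynomial guarantee needs some such safeguard. They do not cover random initialization or the $\nu$-SVM variant. It also remains open whether $2^{\Omega(N)}$ iterations can occur.

## Appendix A. Proof of Proposition 4

**The code.** Let $H=\lceil36n\ln R\rceil$. Choose $h_{j,a}\in\{\pm1\}^H$ for $j\in[n]$ and $a\in[R]$. For a word $\tau$ over $[R]$ of length at most $n$, let $c_\tau$ be the element-wise product of the $h_{j,\tau_j}$. The empty word has $c_\tau=\mathbf 1$.

We require that the codes of distinct words of equal length differ in at least $H/3$ positions. Under a random choice, each pair fails with probability at most $e^{-H/18}\le R^{-2n}$. There are fewer than $R^{2n}$ pairs, so a good choice exists.

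**The data.** Set
$$m=H,\qquad g=\tfrac14,\qquad d=\tfrac18,\qquad W=\tfrac52nRH,\qquad N=4nRH+2H .$$
Then $2m(g-d)=H/4\ge24$.

The $2nRH$ registers have variables $z_{j,a,b,s}$, where $j\in[n]$, $a\in[R]$, $b\in[H]$ and $s=\pm1$. The $2H$ registers with given $(j,a)$ form a *probe*.

The $2nRH$ controls are all placed at 1. Among them are the *gates* $v_{j,a}$ and $q_{j,b,s,\tilde s}$, of which there are at most $nRH/2$. The remaining controls are *buffers*.

Put $v_{j,0}=0$, and define
$$F_1(b,s)=\mathbb 1[s=1],\qquad F_{j+1}(b,s)=\sum_{s_1s_2=s}q_{j,b,s_1,s_2},\qquad\rho_{j,a}=\frac1H\sum_{b,s}z_{j,a,b,s}-1,$$
$$w_j=N^{-10}(10^6R)^{-(j-1)},\qquad\ell_{j,a}=\frac1{48}+\frac{(n-j)R+a}{48nR}\in\Big(\frac1{48},\frac1{24}\Big].$$
Let $\Psi$ be the sum of $\frac12\cdot\text{weight}\cdot(\text{variable}-\text{target})^2$ over the following terms.

| Variable | Target | Weight |
|---|---|---|
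| $z_{j,a,b,s}$ | $2-2F_j(b,s)$ | $w_{j,a}=\frac{12w_j}H\big(\frac1{\ell_{j,a}}-12\big)$ |
| $v_{j,a}$ | $2-12\rho_{j,a}$ | $w_j$ |
| $q_{j,b,s,\tilde s}$ | $2F_j(b,s)+2\sum_{a:\,h_{j,a}(b)=\tilde s}(v_{j,a}-v_{j,a-1})-\frac52$ | $\frac{w_j}{80H}$ |

We call variable minus target the *residual*. Note that $144w_j/H\le w_{j,a}\le432w_j/H$. There are at most $N$ terms, each with weight at most $5w_1$ and squared coefficient norm at most $N$. Hence $\|Q\|\le N^{-6}$.

**The sequence.** List the nonempty words of length at most $n$ in post-order: a word comes after the subtrees of its children, and the children are taken in increasing order. For a word $\tau a$ of length $j$, let
$$S_{\tau a}=\{(j,a,b,c_\tau(b)):b\in[H]\}.$$
Fix a word $\sigma$ of length $l$. The working set at $\sigma$ consists of $y^0$ and the labels of all earlier words. We exhibit an optimal solution $\alpha^\circ$ together with its multipliers, and then show that it is stable.

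**The candidate.** Call the probe $(j,a)$

- *open* if $j\le l$ and $a\ge\sigma_j$;
- *closed* if $j\le l$ and $a<\sigma_j$, or if $j=l+1$;
- *idle* if $j>l+1$.

The *low set* of an open or closed probe is $S_{\sigma_1\cdots\sigma_{j-1}a}$. Its label is in the working set exactly when the probe is closed.

Let $\bar f\in[W,W+1]$ be a parameter, to be fixed below. Define $e_j\in[0,1]$ and $\bar\ell_j=\frac14+\frac{e_j}{2H}\in[\frac14,\frac13]$ by
$$\frac{e_j(2\bar f-e_j)}{2W}=48w_j\bar\ell_j .\tag{10}$$
The left side minus the right side is strictly increasing in $e_j$, negative at 0, and positive at 1. So $e_j$ exists and is continuous in $\bar f$.

Define $\alpha^\circ$ as follows.

- Registers equal $\ell_{j,a}$ on the low set of an open probe, $\bar\ell_j$ on the low set of a closed probe, and 1 elsewhere.
- The gate $v_{j,a}$ is 1 if its probe is open, and 0 otherwise.
- The gate $q_{j,b,s,\tilde s}$ is 1 if $j\le l$, $s=c_{\sigma_1\cdots\sigma_{j-1}}(b)$ and $\tilde s=h_{j,\sigma_j}(b)$. Otherwise it is 0.
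- The near and far variables equal 1.
- The buffers are chosen so that $f_0=\bar f$.

The last choice is possible. The register mass lies in $[\frac{49}{48}nRH,\,2nRH]$ and the gate mass is at most $nRH/2$. The required buffer mass therefore lies in $[0,\frac32nRH]$.

With these values, $F_j(b,\cdot)$ is the indicator of $c_{\sigma_1\cdots\sigma_{j-1}}(b)$ for $j\le l+1$, and it vanishes for larger $j$. So the register targets are 0 on low sets and 2 elsewhere. Each $q$-gate has value 1 and target $3/2$, or value 0 and target in $\{-1/2,-5/2\}$. The residual of $v_{j,a}$ is

- $12\ell_{j,a}-1\le-\frac12$ for an open probe;
- $12\bar\ell_j-2\in[1,2]$ for a closed probe;
- $10$ for an idle probe.

**Active labels.** Let $S$ be the low set of a closed probe $(j,a)$. By Equation (3), $f_S=\bar f-e_j$. Reversing the signs on $S$ leaves the register terms unchanged, because their targets are 0. It changes the residual of $v_{j,a}$ to $-12\bar\ell_j-2$, which raises $\Psi$ by $48w_j\bar\ell_j$. By Equation (10), $G_0(\alpha^\circ,y^S)=G_0(\alpha^\circ,y^0)$.

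Any other earlier set $S$ lies in an idle probe or comes from a different parent word. In both cases, at least $H/3$ of its registers equal 1. Then $0<f_S\le f_0-H/6$. Since $\Psi\le N^{-5}$, we get $G_0(\alpha^\circ,y^S)>G_0(\alpha^\circ,y^0)$.

**Multipliers.** Give the label of each closed probe the weight
$$\mu_{j,a}=\frac{w_{j,a}\bar\ell_j+12w_j(12\bar\ell_j-2)/H}{2(\bar f-e_j)/W-48w_j/H}\in\Big(0,\frac{168w_j}H\Big].$$
Give $y^0$ the remaining weight $\mu_0=1-\sum\mu_{j,a}\ge\frac12$. By the intermediate value theorem, we can fix $\bar f\in[W,W+1]$ so that
$$\sum_y\mu_yf(\alpha^\circ,y)=\bar f-\sum\mu_{j,a}e_j=W.\tag{11}$$
Define
$$L(\alpha)=\sum_y\mu_yG_0(\alpha,y),\qquad\bar\Psi(\alpha)=\sum_y\mu_y\Psi(\alpha\odot y\odot y^0).$$
Then $V_\sigma\le L$, with equality at $\alpha^\circ$.

**Optimality.** We check the derivatives of $L$ at $\alpha^\circ$. By Equation (11), $\partial_iL=-\partial_i\bar\Psi$ for every control and every register outside the closed low sets. On a closed low set, there is the additional term $2\mu_{j,a}(\bar f-e_j)/W$.

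1. *Buffers.* The derivative is 0.
2. *Near and far points.* The derivative is at least $3/4-\|Q\|\sqrt N\ge1/2$.
3. *Open low sets.* Here $\partial_i\bar\Psi=w_{j,a}\ell_{j,a}+12w_j(12\ell_{j,a}-1)/H=0$.
4. *Closed low sets.* Here $\partial_i\bar\Psi=w_{j,a}\bar\ell_j+12w_j(12\bar\ell_j-2+4\mu_{j,a})/H$. So $\partial_iL=0$, by the choice of $\mu_{j,a}$.
5. *Registers at 1.* Here $\partial_i\bar\Psi\le-w_{j,a}+120w_j/H<0$.
6. *The gate $v_{j,a}$.* Its own term contributes at most $-w_j/2$ to $\partial_i\bar\Psi$ if the gate is 1, and at least $w_j/2$ if it is 0. For a closed probe, this contribution is $w_j(12\bar\ell_j-2-24\mu_{j,a}\bar\ell_j)$. The $4H$ terms of the $q$-gates on level $j$ contribute at most $4H\cdot2\cdot\frac52\cdot\frac{w_j}{80H}=w_j/4$ in absolute value.
7. *A $q$-gate on level $j$.* Its own term contributes at most $-w_j/(160H)$ if the gate is 1, and at least $w_j/(160H)$ if it is 0. For $j<n$, the gate also occurs in $R$ register terms and two $q$-terms on level $j+1$. These contribute at most $865Rw_{j+1}/H\le w_j/(320H)$ in absolute value.

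Thus $\alpha^\circ$ maximizes the concave function $L$ over $[0,1]^N$, and so it also maximizes $V_\sigma$. By Equation (2),
$$p_\sigma=P-\frac{(\bar f-W)^2}{2W}-\Psi(\alpha^\circ)\ge P-1 .$$

**Stability.** Let $\alpha=\alpha^\circ+\xi$ lie in $[0,1]^N$. Expanding the quadratic function $L$ gives
$$p_\sigma-V_\sigma(\alpha)\ge\frac12\sum_{i\text{ near or far}}|\xi_i|+\frac{w_n}{320H}\sum_{i\text{ gate}}|\xi_i|+\frac{f(\xi,y^0)^2}{4W}+\frac12\Psi(\xi).$$
Suppose that the left side is at most $\Delta=w_nN^{-10}$. Then the near, far and gate variables move by at most $N^{-8}$. The register terms of $\Psi(\xi)$ then show that each register moves by at most $N^{-4}$. Also $f_0\ge W-1$, so every label in the working set has $f\ge W-1-2H\ge1$.

Among the open probes, $\ell_{j,a}$ is smallest at $(j,a)=(l,\sigma_l)$, and the low set of this probe is $S_\sigma$. At $\alpha^\circ$, every other non-control point $k$ has
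$$\alpha_k|x_k|\ge\ell_{l,\sigma_l}+\frac1{48nR}\ge\ell_{l,\sigma_l}+\frac1N .$$
Hence $\alpha$ points to $S_\sigma$. The sequence is therefore $\Delta$-forced, and it has at least $R^n$ terms. ∎
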